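# Structural Identifiability of a Porous Electrode Model with Graded Interfacial Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manufacturing and ageing both spread the active surface of a battery electrode unevenly through its thickness. This paper asks whether impedance data can locate that surface. The overpotential element of the decoupled, linearised Doyle-Fuller-Newman model is analysed for one electrode with constant electronic and ionic conductivities $\sigma\ge\kappa$ and a positive $C^2$ area profile. For an open dense set of profiles, every such electrode with the same impedance is constructed, and there are countably infinitely many. For $\sigma>\kappa$, the model becomes globally identifiable if the total rise of the logarithm of the area towards the separator is at most $2\log(\sigma/\kappa)$. This bound is sharp. If $\sigma>\kappa$ and the conductivities and thickness are known, uniqueness on the open dense set reduces to a subset-sum problem. It holds generically, fails on a dense subset of a non-empty open set, and is decided by a rationality condition along an explicit analytic family.

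## Introduction

Impedance measurements are attractive because they probe the inside of a cell without opening it. They are usually interpreted with models whose electrodes are uniform. Real electrodes lose active material unevenly, and some are graded by design, so it matters how much of an identifiability result rests on uniformity.

Bizeray et al. (2019) analysed the structural identifiability of the single particle model. Drummond and Duncan (2020) split a linearised Doyle-Fuller-Newman (DFN) model into particle, electrolyte and overpotential elements and grouped its parameters, with three groups for the overpotential of each electrode. Later groupings, such as that of Hallemans et al. (2025), also use uniform electrodes. Morasch et al. (2018) detected binder gradients from impedance spectra, and Drummond et al. (2022) modelled the spectra of graded cathodes. These studies show that grading changes the spectrum. To the author's knowledge, it has not been asked which gradings of the overpotential element leave the spectrum unchanged.

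For a perfectly conducting solid phase, the answer is Krein's uniqueness theorem for strings (Kac and Krein, 1974). The voltage expression of Drummond and Duncan (2020) is different, because it mixes the overpotentials at *both* faces of the electrode in the ratio $\sigma:\kappa$. This mixing erases one sign from each relaxation mode. Such signs are familiar from periodic and quasi-periodic inverse spectral problems (Marchenko and Ostrovskii, 1975; Eckhardt and Kostenko, 2018; Bondarenko, 2025), which are the closest mathematical precedents. There, uniqueness is obtained by adding the signs to the data. An impedance measurement does not supply them, so the issue here is which sign patterns can occur and when only one can.

For $C^2$ profiles, Theorem 1 solves the identifiability equation completely on an explicit open dense set, with the conductivities unknown. For $\sigma>\kappa$, Theorem 2 gives the sharp bound on the grading that makes the signs unnecessary. Theorems 3 and 4 describe what happens beyond that bound when the conductivities are known. All results concern exact data from one electrode in which $\sigma/\kappa$ does not vary with depth.

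## Notation

The current collector is at $x=0$ and the separator at $x=L$. Primes denote derivatives, and tildes mark a second electrode. The family of subsets of $\mathbb N=\{1,2,\dots\}$ that are finite or have finite complement is denoted by $\mathcal S$. The parameter groups are listed in Table 1.

| Group | Definition | Meaning |
|---|---|---|
| $y$ | $x/\sigma+x/\kappa$ | Depth, measured as a resistance |
| $\ell$ | $L/\sigma+L/\kappa$ | Total resistance of the two phases |
| $a(y)$ | $C_{dl}\,a_s(x)\,\sigma\kappa/(\sigma+\kappa)$ | Scaled interfacial area |
| $M$ | $\int_0^\ell a\,dy$ | Total capacitance |
| $\rho$ | $\sigma/\kappa$ | Conductivity ratio |
| $\alpha,\ \beta$ | $\rho/(1+\rho),\ 1/(1+\rho)$ | Weights of the two faces |
| $\omega$ | $i_0\mathcal F/(R_gTC_{dl})$ | Charge transfer rate |

*Table 1. Parameter groups. Here $a_s$ is the specific interfacial area, $C_{dl}$ the double layer capacitance, $i_0$ the exchange current density, $\mathcal F$ Faraday's constant, $R_g$ the gas constant and $T$ the temperature.*

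## 1. Problem formulation

With a depth-dependent area, the overpotential equations of Ong and Newman (1999) and Drummond and Duncan (2020) read

$$
a_s(x)\Big(C_{dl}\frac{\partial\eta}{\partial t}+\frac{i_0\mathcal F}{R_gT}\eta\Big)=\frac{\sigma\kappa}{\sigma+\kappa}\frac{\partial^2\eta}{\partial x^2},\qquad
\frac{\partial\eta}{\partial x}\Big|_{0}=-\frac{i}{\sigma},\qquad \frac{\partial\eta}{\partial x}\Big|_{L}=\frac{i}{\kappa},
$$

where $i(t)$ is the applied current density.

**Assumption 1:** *The contribution of this element to the voltage is observed, up to an unknown series resistance.*

**Assumption 2:** *The parameters $\sigma,\kappa,C_{dl}>0$ and $i_0\ge0$ are finite constants, and $a_s$ is positive and $C^2$ on $[0,L]$.*

**Assumption 3:** *$\sigma\ge\kappa$.* This removes the symmetry that reflects the electrode and exchanges its two phases.

In the variables of Table 1,

$$
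a(y)(\eta_t+\omega\eta)=\eta_{yy},\qquad \eta_y(0,t)=-\beta i(t),\qquad \eta_y(\ell,t)=\alpha i(t). \tag{1}
$$

### 1.1 Voltage expression

The voltage loss is

$$
v(t)=\beta\eta(0,t)+\alpha\eta(\ell,t)+Ri(t).
$$

The constant $R$ is the sum of $L/(\sigma+\kappa)=\alpha\beta\ell$ and the contact and separator resistances. It is treated as a free real parameter. The pair $(\ell,a)$ is called a *profile*, and $\theta=(\ell,a,\rho,\omega,R)$ an *electrode*.

Let $0=\lambda_0<\lambda_1<\cdots$ and $\phi_n$ solve

$$
-\phi_n''=\lambda_na\phi_n,\qquad \phi_n'(0)=\phi_n'(\ell)=0,\qquad \int_0^\ell a\phi_n^2\,dy=1.
$$

Testing the Laplace transform of (1) against $\phi_n$ gives the coefficients of the transformed solution. Its expansion converges in $H^1$, hence at the endpoints, and the impedance is

$$
Z(s,\theta)=R+\sum_{n\ge0}\frac{r_n}{s+\omega+\lambda_n},\qquad r_n=\big(\alpha\phi_n(\ell)+\beta\phi_n(0)\big)^2. \tag{2}
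$$

In particular, $r_0=1/M$. For constant $a$, this is the classical transmission line formula

$$
Z=R+\ell\,\frac{(\alpha^2+\beta^2)\cosh\nu+2\alpha\beta}{\nu\sinh\nu},\qquad \nu^2=a\ell^2(s+\omega).
$$

The term $2\alpha\beta$ is missing from the expression printed by Drummond and Duncan (2020), although it follows from their equations. It is this coupling of the two faces that identifies $\rho$ below.

### 1.2 Structural identifiability

**Definition 1.** A *twin* of $\theta$ is an electrode $\tilde\theta\ne\theta$ with $Z(\cdot,\tilde\theta)=Z(\cdot,\theta)$. A twin is *calibrated* if $\tilde\ell=\ell$ and $\tilde\rho=\rho$, that is, if it has the same $L/\sigma$ and $L/\kappa$. The model is *globally identifiable* on a set of electrodes if that set contains no pair of twins.

## 2. Impedance analysis of the graded electrode

The information in the poles and residues of (2) is described first. A transformation that changes one mode at a time is then used to construct all twins and to decide when they can be excluded.

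### 2.1 Modal data: What the residues contain

By Sturm's oscillation theorem, $\phi_n(0)\phi_n(\ell)$ has sign $(-1)^n$. Put

$$
b_n=|\phi_n(0)\phi_n(\ell)|,\qquad \mu_n=|\phi_n(\ell)/\phi_n(0)|,\qquad \tau=\int_0^\ell\sqrt a\,dy.
$$

Five classical facts are needed. Short derivations of the first three are included.

**(F1) Asymptotics.** As $n\to\infty$,

$$
\sqrt{\lambda_n}=\frac{n\pi}{\tau}+O(n^{-1}),\qquad \phi_n(y)^2=\frac{2}{\tau\sqrt{a(y)}}+O(n^{-1})\quad\text{for }y\in\{0,\ell\},
$$

locally uniformly in $a\in C^2[0,\ell]$.

To see this, write $k=\sqrt{\lambda_n}$, $a^{1/4}\phi_n=A\cos\vartheta$ and $a^{-1/4}\phi_n'=-kA\sin\vartheta$, with $\vartheta(0)=0$ and $\vartheta(\ell)=n\pi$. Then

$$
\vartheta'=k\sqrt a-\frac{a'}{4a}\sin2\vartheta,\qquad \frac{A'}{A}=\frac{a'}{4a}\cos2\vartheta.
$$

For $f\in C^1$, the integrals of $f\cos2\vartheta$ and $f\sin2\vartheta$ over $[0,y]$ are $O(1/k)$. This follows by inserting the factor $1=(\vartheta'+\frac{a'}{4a}\sin2\vartheta)/(k\sqrt a)$ and integrating by parts. Hence $k\tau=n\pi+O(1/k)$ and $A=A(0)(1+O(1/k))$. The normalisation gives $A(0)^2=2/\tau+O(1/k)$.

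**(F2) Products.** The numbers $b_n$ are determined by $M$ and the eigenvalues.

Let $u''=zau$ with $u(0)=1$ and $u'(0)=0$, and put $W(z)=u'(\ell)$. The expansion used for (2), applied to $u/W$, and Hadamard's factorisation in order $1/2$ give

$$
\frac1{W(z)}=\sum_{n\ge0}\frac{(-1)^nb_n}{z+\lambda_n},\qquad W(z)=Mz\prod_{n\ge1}\Big(1+\frac z{\lambda_n}\Big).
$$

**(F3) Resistance.** The total resistance is

$$
\ell=\sum_{n\ge1}\frac{(\phi_n(\ell)-\phi_n(0))^2}{\lambda_n}=\sum_{n\ge1}\frac{b_n}{\lambda_n}\Big(\mu_n+\frac1{\mu_n}-2(-1)^n\Big). \tag{3}
$$

This is Parseval's identity for the constant $1$ in the orthonormal system $\phi_n'/\sqrt{\lambda_n}$ of $L^2(0,\ell)$. The system is complete, because $0=\int F'\phi_n'=\lambda_n\int aF\phi_n$ for all $n\ge1$ forces $F\in H^1$ to be constant.

**(F4) Krein's theorem.** The sequence $(\lambda_n,\phi_n(0)^2)_{n\ge0}$ determines both $\ell$ and $a$, among all finite lengths and positive integrable densities (Kac and Krein, 1974). Since $\phi_0^2=1/M$ and $\phi_n(0)^2=b_n/\mu_n$, a profile is therefore determined by $M$, $(\lambda_n)$ and $(\mu_n)$.

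**(F5) Continuity.** For fixed $\ell$ and $n$, the numbers $\lambda_n$, $b_n$ and $\mu_n$ depend continuously on the positive density $a$ in the $L^1$ norm (Kong and Zettl, 1996).

Now define the *tilt* and the *weight* of mode $n\ge1$ by

$$
\xi_n=\log(\rho\mu_n),\qquad w_n=\frac{2b_n}{\lambda_n}\sinh\xi_n.
$$

The tilt is positive when the separator face contributes more to the mode's voltage than the collector face does. The residues in (2) become

$$
r_n=2\alpha\beta\,b_n\big(\cosh\xi_n+(-1)^n\big), \tag{4}
$$

so they do not depend on the sign of the tilt. A mode is absent from the impedance exactly when $n$ is odd and $\xi_n=0$. By (F1), $b_n$ has a positive limit and

$$
\xi_n=\xi_\infty+O(n^{-1}),\qquad \xi_\infty=\log\rho-\frac14\log\frac{a(\ell)}{a(0)},\qquad w_n=O(n^{-2}). \tag{5}
$$

**Definition 2.** An electrode is *regular* if no mode is absent from its impedance and $a(\ell)/a(0)\ne\rho^4$.

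For fixed $\ell$ and $\rho$, regularity is an open condition in $C^2$, by (5) and (F5). Density is proved in Section 2.5.

### 2.2 Isospectral profiles: Changing one tilt

The following construction is the double commutation method (Gesztesy and Teschl, 1996), followed by a change of variable. Related constructions for rods and strings were given by Gladwell and Morassi (1995). It is derived here because its effect on $M$ and on the *rise*

$$
V(a)=\int_0^\ell\max\{a'/a,\,0\}\,dy
$$

is needed. The rise is the total increase of $\log a_s$ from collector to separator, with decreases ignored.

Fix $m\ge0$ and $h\in\mathbb R$. Write $\phi=\phi_m$ and $\gamma=e^h-1$, and put

$$
\Theta=1+\gamma\int_0^ya\phi^2,\qquad
\Psi=\begin{cases}1+\dfrac{\gamma}{\lambda_m}\displaystyle\int_0^y\phi'^2,&m\ge1,\\[2mm] e^{h/2},&m=0.\end{cases}
$$

The function $\Theta$ runs monotonically from $1$ to $e^h$, as does $\Psi$ when $m\ge1$. Hence $p=\Psi/\Theta$ is positive and $C^3$, and a new profile is defined by

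$$
\tilde y=\int_0^yp^{-2},\qquad \tilde\ell=\int_0^\ell p^{-2},\qquad \tilde a(\tilde y)=a(y)p(y)^4. \tag{6}
$$

To find its modes, set

$$
g=\frac{\gamma\phi}{\Theta},\qquad Q=-a(g\phi)'-(ag\phi)',\qquad I_n=\int_0^ya\phi\phi_n,\qquad f_n=\phi_n-gI_n.
$$

Differentiation gives

$$
g'=\frac{\gamma\phi'}{\Theta}-ag^2\phi,\qquad g''=(Q-\lambda_ma)g,\qquad f_n'=\phi_n'-g'I_n-ag\phi\phi_n.
$$

Together with the Wronskian identity $\phi'\phi_n-\phi\phi_n'=(\lambda_n-\lambda_m)I_n$, these yield

$$
f_n''=(Q-\lambda_na)f_n,\qquad f_n'=-ag\phi f_n\ \text{ at }y=0\text{ and }y=\ell. \tag{7}
$$

For $m\ge1$, the identities $\int_0^ya\phi=-\phi'/\lambda_m$ and $\phi\phi'=\int_0^y(\phi'^2-\lambda_ma\phi^2)$ give $f_0=\phi_0p$. For $m=0$, direct substitution gives $f_0=e^{-h/2}\phi_0p$. In both cases, $p$ satisfies (7) with $n=0$. Therefore

$$
\big(p^2(f_n/p)'\big)'=-\lambda_nap^2\,(f_n/p),\qquad (f_n/p)'=0\ \text{ at both ends}.
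$$

In the variable $\tilde y$, this says that $f_n/p$ is a mode of $\tilde a$ with eigenvalue $\lambda_n$. There are no other modes. Indeed, the map $\phi_n\mapsto f_n$ is the identity minus a Volterra operator with continuous kernel, so it is invertible on $L^2$ and preserves completeness.

Next, $af_0^2=a\phi_0^2-(\gamma I_0^2/\Theta)'$. Thus $\int_0^\ell af_0^2$ equals $1$ if $m\ge1$ and $e^{-h}$ if $m=0$. In both cases, $\tilde M=\int_0^\ell ap^2=M$.

At the endpoints, $f_n=\phi_n$, with the single exception $f_m(\ell)=e^{-h}\phi_m(\ell)$. The ratio $p(0)/p(\ell)$ equals $1$ if $m\ge1$ and $e^h$ if $m=0$. These values give $\tilde\mu_n$.

Finally, for $m\ge1$, one of $\log\Psi$ and $-\log\Theta$ is non-increasing and the other rises by $|h|$. So $\log p^4$ has total rise at most $4|h|$. This proves the following.

**Lemma 1.** *The transformation (6) preserves $M$, every $\lambda_n$ and hence every $b_n$. It also preserves analyticity of the profile.*

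1. *If $m\ge1$, it replaces $\xi_m$ by $\xi_m-h$ and leaves the other tilts unchanged. Moreover, $V(\tilde a)\le V(a)+4|h|$.*
2. *If $m=0$, it multiplies $\mu_n$ by $e^h$ for every $n\ge1$.*

The new profile can be returned to the original interval by the *rescaling* $y\mapsto\tilde a(\tilde\ell y/\ell)$. This keeps the tilts and multiplies all weights by $\ell/\tilde\ell$. As $h\to0$, $p\to1$ in $C^3$, so the rescaled profile tends to $a$ in $C^2[0,\ell]$.

### 2.3 Unknown conductivities: The complete set of twins

Lemma 1 with $h=2\xi_m$ reverses the sign of one tilt. All tilts can also be reversed at once. Reflecting the profile replaces $\mu_n$ by $1/\mu_n$, and Lemma 1 with $m=0$ and $e^h=\rho^{-2}$ then gives $1/(\rho^2\mu_n)$, whose tilt is $-\xi_n$.

For any $S\in\mathcal S$, finitely many such steps produce an electrode

$$
\theta_S=(\ell_S,a_S,\rho,\omega,R)
$$

whose tilts are reversed exactly on $S$. By (4), it has the same impedance as $\theta$. By (F4), $\theta_S=\theta_{S'}$ exactly when $\xi_n=0$ on the symmetric difference of $S$ and $S'$. Reversing $\xi_n$ changes $\mu_n+1/\mu_n$ by $2(\rho-\rho^{-1})\sinh\xi_n$, so (3) gives

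$$
\ell_S=\ell+(\rho-\rho^{-1})\sum_{n\in S}w_n. \tag{8}
$$

Conversely, let $\theta$ be regular and let $\tilde\theta$ be any electrode with the same impedance. The limit as $s\to+\infty$ gives $\tilde R=R$. The rightmost pole and its residue give $\tilde\omega=\omega$ and $\tilde M=M$.

It must next be shown that $\tilde\theta$ has no absent modes. Matching the poles gives $\lambda_n=\tilde\lambda_{j(n)}$ and $r_n=\tilde r_{j(n)}$, where $j$ is strictly increasing and $j(0)=0$. Even modes are never absent, so $j(n+1)-j(n)\in\{1,2\}$. By (F1),

$$
j(n)=dn+o(1),\qquad d=\tilde\tau/\tau.
$$

Hence $d\in\{1,2\}$ and $j(n)=dn$ for large $n$. If $d=2$, then $r_n=\tilde r_{2n}$ converges, by (4) and (5) applied to $\tilde\theta$. But the same formulas applied to $\theta$ show that $r_n$ has different limits along even and odd indices. So $d=1$, and strict monotonicity forces $j(n)=n$ for all $n$.

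The two spectra therefore agree, and $\tilde b_n=b_n$ by (F2). Equation (4) now gives

$$
\lim_{n\to\infty}\Big(\frac{r_{2n}}{b_{2n}}-\frac{r_{2n+1}}{b_{2n+1}}\Big)=4\alpha\beta=\frac{4\rho}{(1+\rho)^2},
$$

and the same formula holds with $\tilde\rho$. The right side is strictly decreasing for $\rho\ge1$, so $\tilde\rho=\rho$.

By (4) again, $\tilde\xi_n=\pm\xi_n$ for every $n$. Both sequences converge, and $\xi_\infty\ne0$ by regularity, so the sign is eventually constant. Thus $S=\{n:\tilde\xi_n\ne\xi_n\}$ lies in $\mathcal S$, and $\tilde\theta=\theta_S$ by (F4). This proves the classification.

**Theorem 1.** *Under Assumptions 1–3, every $\theta_S$ with $S\in\mathcal S$ has the same impedance as $\theta$, and its resistance is given by (8). If $\theta$ is regular, no other electrode has this impedance. In that case the impedance determines $\rho$, $\omega$, $R$ and $M$, and $\theta$ has countably infinitely many twins.*

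Requiring a non-negative contact and separator resistance retains those $S$ with $\alpha\beta\ell_S\le R$. Since $w_n\to0$, infinitely many twins of a regular electrode remain whenever $R>\alpha\beta\ell$.

**Example.** A uniform electrode with $\rho>1$ is regular, since every tilt equals $\log\rho$. Equation (8) becomes

$$
\frac{\ell_S}{\ell}=1+\frac{2}{\pi^2}(\rho-\rho^{-1})^2\sum_{n\in S}\frac1{n^2}.
$$

The most resistive twin has $S=\mathbb N$. By (6), it is the monotone profile

$$
a_{\mathbb N}(y)=\frac{a}{\rho^{4}}\Big(1-(1-\rho^{-6})\frac{y}{\ell_{\mathbb N}}\Big)^{-4/3},\qquad \ell_{\mathbb N}=\frac{\rho^2+1+\rho^{-2}}{3}\,\ell.
$$

For $\sigma=2\kappa$, a perfect fit of the uniform model is thus consistent with an ionic resistance 75% above the fitted value. The three overpotential groups of Drummond and Duncan (2020) amount to $\ell M$, $\omega\ell M$ and $(\alpha^2+\beta^2)\ell$. Once grading is allowed, a perfect uniform fit gives the least possible value of each.

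The ambiguity can be removed by a second experiment. Suppose that one electrode is measured with two electrolytes, giving ratios $1\le\rho_1<\rho_2$, and that it is regular in both. The two profiles differ only by constant scalings of $y$ and $a$, so they have the same $\mu_n$. The same holds for any competing electrode. Theorem 1 gives $\tilde\mu_n\in\{\mu_n,\,1/(\rho_k^2\mu_n)\}$ for both $k=1$ and $k=2$, which forces $\tilde\mu_n=\mu_n$.

**Corollary 1.** *Two such spectra determine all the groups of Table 1 in both experiments, including the area profile.*

### 2.4 Moderate grading: A sharp threshold

A bound on the rise fixes every sign. The argument uses the Sonin function (Szegő, 1975, §7.31),

$$
E=\phi_n^2+\frac{\phi_n'^2}{\lambda_na}>0,\qquad \frac{E'}{E}=-\frac{a'}{a}\,\chi,\qquad \chi=\frac{\phi_n'^2}{\lambda_naE}.
$$

Here $0\le\chi\le1$, and $\chi=1$ only at the finitely many zeros of $\phi_n$. Since $E=\phi_n^2$ at both ends, integration gives

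$$
2\log\mu_n\ge-V(a),
$$

with strict inequality if $V(a)>0$.

Suppose that $\rho>1$ and $V(a)\le2\log\rho$. Then $\xi_n>0$ for every $n$, and (5) gives $\xi_\infty\ge\frac12\log\rho>0$. So the electrode is regular, and each of its twins is $\theta_S$ for a non-empty $S$. Such a twin has a negative tilt and must therefore violate the bound on the rise. By (8), it also has $\ell_S>\ell$.

To show that the bound cannot be relaxed, consider the two-layer density equal to $1$ on $(0,1)$ and to $\rho^2$ on $(1,1+1/\rho)$. The solution of $-u''=k^2au$ with $u(0)=1$ and $u'(0)=0$ has

$$
u(\ell)=\cos^2k-\rho^{-1}\sin^2k,\qquad u'(\ell)=-k(1+\rho)\sin k\cos k.
$$

Thus $\sqrt{\lambda_n}=n\pi/2$, and $\xi_n=0$ for odd $n$.

Given $\varepsilon>0$, (F5) provides a smooth non-decreasing approximation, running from $1$ to $\rho^2$, with $|\xi_1|,|\xi_3|<\varepsilon/16$. Its rise is $2\log\rho$. For this profile, choose $\delta_1,\delta_3\in(0,\varepsilon/16)$ with

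$$
\frac{b_1}{\lambda_1}\sinh\delta_1=\frac{b_3}{\lambda_3}\sinh\delta_3.
$$

Lemma 1 produces one profile with $(\xi_1,\xi_3)=(\delta_1,-\delta_3)$ and another with $(\xi_1,\xi_3)=(-\delta_1,\delta_3)$. Each takes two steps with $|h|<\varepsilon/8$, so each has rise less than $2\log\rho+\varepsilon$. They are related by $S=\{1,3\}$, and $w_1+w_3=0$. By Theorem 1, they are calibrated twins.

**Theorem 2.** *Under Assumptions 1–3, the model is globally identifiable on*

$$
\mathcal D=\{\theta:\ \sigma>\kappa,\ \ V(a)\le2\log(\sigma/\kappa)\}.
$$

*Every twin of an electrode in $\mathcal D$ has strictly larger resistance $\ell$, so no electrode in $\mathcal D$ has a calibrated twin. Conversely, for every ratio $\sigma/\kappa>1$ and every $\varepsilon>0$, there is a pair of calibrated twins that both satisfy $V<2\log(\sigma/\kappa)+\varepsilon$.*

For $\sigma>\kappa$, the set $\mathcal D$ contains every profile that decreases towards the separator, however steeply. It also contains every profile that increases by a factor of at most $(\sigma/\kappa)^2$.

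**Remark.** If $\rho>1$ is known, uniqueness extends to layered electrodes. Consider piecewise $C^1$ densities, bounded away from zero, with $V<2\log\rho$, where $V$ now includes the upward jumps of $\log a$. At a jump from $a_-$ to $a_+$, the function $E$ is multiplied by at least $\min\{1,a_-/a_+\}$. So all tilts are again positive and no mode is absent. Within this class, the impedance gives $M$ and the $\lambda_n$, then the $b_n$ by (F2), the $\xi_n$ by (4), and the profile by (F4).

### 2.5 Known conductivities: A subset-sum problem

If $\rho=1$, equation (8) shows that every twin of a regular electrode is calibrated, so knowing the conductivities does not help. If $\rho>1$, Theorem 1 shows that a regular electrode has a calibrated twin if and only if

$$
\sum_{n\in S}w_n=0\quad\text{for some }S\in\mathcal S\text{ on which the }w_n\text{ are not all zero.} \tag{9}
$$

This condition can be evaluated exactly along one family. The uniform profile $\ell=1$, $a=1$ has $w_n=c/n^2$, where $c=2(\rho-\rho^{-1})/\pi^2$. For $q\ge0$, let $a_q$ be the analytic profile obtained from it by (6), with $m=1$ and

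$$
h=\log\rho+\operatorname{arsinh}\Big(\frac q2(\rho-\rho^{-1})\Big),\qquad
p(y)=\frac{2\pi+(e^h-1)(2\pi y-\sin2\pi y)}{2\pi+(e^h-1)(2\pi y+\sin2\pi y)}. \tag{10}
$$

By Lemma 1, its weights are

$$
w_1=-cq,\qquad w_n=c/n^2\quad(n\ge2),
$$

and it is regular for $q>0$. Condition (9) then asks for a set $S'\subset\{2,3,\dots\}$, finite or with finite complement, such that $\sum_{n\in S'}n^{-2}=q$.

Put $\zeta=\sum_{n\ge2}n^{-2}=\pi^2/6-1$. Graham (1964) proved that a rational number is a finite sum of reciprocals of distinct squares exactly when it lies in $[0,\zeta)\cup[1,1+\zeta)$. A representation of a number below $1$ cannot use the term $1$. So a finite $S'$ exists exactly when $q$ is rational and $q<\zeta$. Passing to complements, an infinite $S'$ exists exactly when $\zeta-q$ is rational and non-negative.

**Theorem 3.** *Let $\sigma>\kappa$ and $q>0$. The analytic profile $a_q$ has a calibrated twin if and only if $q\le\pi^2/6-1$ and one of the numbers $q$ and $\pi^2/6-q$ is rational.*

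For example, $a_{1/4}$ has the calibrated twin given by $S=\{1,2\}$, while $a_{1/\sqrt{17}}$ has none.

This interleaving is not confined to one family. Fix $\ell$ and $\rho$, and let $X$ be the set of positive functions in $C^2[0,\ell]$, which is a Baire space.

For non-empty $S\in\mathcal S$, the sum $w_S=\sum_{n\in S}w_n$ is continuous on $X$, by (F5) and the locally uniform bound (5). Its zero set has empty interior. Indeed, applying Lemma 1 to one mode in $S$ with small $h\ne0$ changes exactly one weight, and rescaling returns the result to $X$ close to the original profile. The set where $a(\ell)=\rho^4a(0)$ is also closed with empty interior.

Since $\mathcal S$ is countable, the profiles outside all these sets form a dense $G_\delta$ set. They are regular, because an absent mode would give $w_n=0$. This proves the density claimed after Definition 2. None of them satisfies (9).

For the opposite behaviour, let $\rho>1$ and let $a^*\in X$ be the rescaling of the profile (10) with $q=0$. It has $w_1=0$ and $\xi_\infty=\log\rho>0$. By (F1), there are a neighbourhood $U$ of $a^*$, constants $c_1,c_2>0$ and an integer $N\ge2$ such that

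$$
c_1n^{-2}\le w_n\le c_2n^{-2}\qquad(n\ge N,\ a\in U).
$$

After enlarging $N$, it follows that

$$
w_n\le\frac{c_1}{n+1}\le\sum_{j>n}w_j\qquad(n\ge N,\ a\in U). \tag{11}
$$

The open set $U'=\{a\in U:-c_1/N<w_1<0\}$ is non-empty, by Lemma 1 and rescaling. Take $a\in U'$, so that $0<-w_1<\sum_{n\ge N}w_n$.

Now apply the greedy argument of Kakeya (1914). Start with the remainder $-w_1$ and, for $n=N,N+1,\dots$, subtract $w_n$ whenever the remainder stays non-negative. By (11) and induction, the remainder after step $n$ is at most $\sum_{j>n}w_j$. Hence there are non-empty finite sets $F_k\subset\{N,N+1,\dots\}$ with $w_{F_k}\to-w_1$.

Lemma 1, with $m=1$ and suitable $h_k\to0$, changes $w_1$ to exactly $-w_{F_k}$. After rescaling, these profiles converge to $a$ in $X$. By (8), each has a calibrated twin, given by $S=\{1\}\cup F_k$.

**Theorem 4.** *Fix $L$ and $\sigma>\kappa$. Among positive $C^2$ area profiles, those with no calibrated twin contain a dense $G_\delta$ set. Those with a calibrated twin are nevertheless dense in a non-empty open set.*

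### 2.6 Combined analysis

Table 2 collects the results. Since one spectrum of a regular electrode already gives $\sigma/\kappa$ and $R$, the third row needs only one further number. This can be $L/\sigma$, $L/\kappa$, or the sum of the contact and separator resistances.

| Information available | What is determined |
|---|---|
| One spectrum | $\sigma/\kappa$, $\omega$, $R$ and $M$; the profile up to the twins $\theta_S$ |
| One spectrum, and $V\le2\log(\sigma/\kappa)$ | All of $\theta$ |
| One spectrum, and $\ell$ | All of $\theta$, unless (9) holds |
| Two spectra with different ratios, both regular | All of $\theta$ |

*Table 2. Identifiability of a regular electrode with $\sigma>\kappa$, under Assumptions 1–3.*

## Conclusions

The overpotential element of the decoupled DFN model was analysed with a $C^2$ interfacial area profile. A finite electronic conductivity hides one sign per mode, and for regular electrodes all resulting twins were constructed. For $\sigma>\kappa$, bounding the rise of the logarithm of the area by $2\log(\sigma/\kappa)$ restores global identifiability, and no larger bound does. Beyond this bound, uniqueness for a regular electrode with known conductivities is a subset-sum condition. The twins of non-regular electrodes have not been classified here. Noisy data and electrodes in which $\sigma/\kappa$ varies with depth also remain to be treated.
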